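# Worst-Case Gradients of Average-Pooled Networks and Input Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Average pooling dampens the input gradients of a randomly initialized ReLU network. If the input has dimension $d$ and the poolings divide the number of pixels by $A$, then the $\ell_1$-norm of the gradient at a given image drops from $\sqrt d$ to $\sqrt{d/A}$. We ask how large the gradient gets at the worst image. For wide convolutional networks of polylogarithmic depth, we prove that the answer is $\sqrt d/A^{1/4}$ up to logarithmic factors. A network that pools down to one pixel thus has essentially bounded gradients at every fixed image, but an $\ell_\infty$-Lipschitz constant of order $d^{1/4}$. We also determine the worst-case adversarial damage for every attack size $\epsilon$: it grows linearly until $\epsilon=A^{-1/2}$, and like $\sqrt\epsilon$ afterwards. At logarithmic depth, the large gradients occur imperceptibly close to any given image, which makes local Lipschitz certificates polynomially loose.

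## 1 Introduction

Simon-Gabriel et al. (2019) showed that the $\ell_1$-norm of the input gradient of a He-initialized network scales like $\sqrt d$, almost regardless of the architecture. Their one exception is average pooling, which divides this norm by the square root of the total pooling size $A$. They concluded that pooling down to a single pixel should remove the dimension dependence of all gradients.

Their computation fixes the image and then draws the weights. Robustness guarantees, such as that of Hein & Andriushchenko (2017), use the largest gradient over a set of images. For fully connected networks this hardly matters, since the largest $\ell_1$-norm exceeds the typical one only by a logarithmic factor (Dirksen et al., 2025). Does average pooling likewise dampen the largest gradient as much as the typical one?

It does not. Our results are the following, up to logarithmic factors.

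- The largest gradient has $\ell_1$-norm $\sqrt d/A^{1/4}$. In the worst case, pooling gives only the square root of its usual protection, wherever the pooling layers are placed.
- The largest output change that an $\epsilon$-sized $\ell_\infty$-attack can cause is $\sqrt{d/A}\,\min(A^{1/4}\epsilon,\sqrt\epsilon)$. The upper and lower bounds match for all $\epsilon$.
- In a fully pooled network of logarithmic depth, any given image has gradients of size $d^{1/4-o(1)}$ in its immediate neighborhood. Even the exact local Lipschitz constant then certifies only a polynomially small radius, although the true robust radius is at least inverse polylogarithmic.

We prove these statements at infinite width and transfer them to all widths above a polynomial in dimension and depth.

**Related Literature.** Adversarial examples near a fixed input exist in random fully connected networks (Daniely & Schacham, 2020; Bartlett et al., 2021) and in random convolutional networks without pooling (Daniely, 2025; Daniely & Mehalel, 2026). De Palma et al. (2021) allow pooling. At infinite width and at a fixed input, they guarantee an $\ell_\infty$-radius that is at best of order $d^{-1/2}$.

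Lipschitz constants of random fully connected networks were bounded by Geuchen et al. (2023) and determined up to constants by Dirksen et al. (2025). In our normalization, the latter find $\sqrt{d\log(eL)}$ for $\ell_\infty$-attacks at depth $L$, which is sharper than our bound for those networks. Like them, we obtain lower bounds by applying Sudakov's inequality to finite differences. We know of no earlier matching bounds for pooled networks.

Our feature maps are standard (Cho & Saul, 2009; Novak et al., 2019), and the $\frac12$-Hölder continuity of ReLU gates is central in Bietti & Mairal (2019). The backward random walk in our lower bounds comes from Simon-Gabriel et al. (2019). The main new ingredient is a two-sided count, at every scale, of the features that a deep pooled network can produce.

## 2 From Average to Worst-Case Damage

Images have $n\times n$ pixels and three colors, so $d=3n^2$. They range over $\mathcal X=[\frac12,1]^d$. We write $\mathbb B(x,r)$ for the closed $\ell_\infty$-ball.

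**Definition 1.** The *worst-case damage* of a logit $f$, and its *Lipschitz constant* on $K\subset\mathcal X$, are
$$\Delta(\epsilon)=\sup_{\substack{x,x'\in\mathcal X\\ \|x-x'\|_\infty\le\epsilon}}|f(x)-f(x')|,\qquad \mathrm{Lip}(K)=\sup_{x\ne x'\in K}\frac{|f(x)-f(x')|}{\|x-x'\|_\infty}.$$

For a ReLU network and a box $K$, $\mathrm{Lip}(K)$ is the largest value of $\|\partial_xf\|_1$ inside $K$.

**The networks.** There are $L$ hidden layers, each with $\nu$ channels, a ReLU and no bias.

- Each layer $\ell\le T$ starts with an average pooling over disjoint $a_\ell\times a_\ell$ windows. Taking $a_\ell=1$ means no pooling.
- For $\ell<T$, the pooling is followed by a circular $k_\ell\times k_\ell$ convolution of stride one.
- Layer $T$ flattens the pooled grid and is fully connected, as are layers $T+1,\dots,L$.

Hidden weights are independent $\mathcal N(0,2/\text{in-degree})$. The logit $f_\nu$ is a linear readout with $\mathcal N(0,1/\nu)$ weights. All $a_\ell$ and $k_\ell$ are at most a constant $k$. We put
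$$b_\ell=a_1\cdots a_\ell,\qquad A=b_T^2,\qquad S=n^2/A,$$
and assume that $b_T$ divides $n$. The network is *fully pooled* if $S=1$.

**The wide limit.** For $Y$ in a Hilbert space, let $W(Y)$ be the centered Gaussian process with covariance $\langle Y,Y'\rangle$. Let $\varphi(Y)=\sqrt2\max(W(Y),0)$, seen as a vector in $L^2$. With $[m]=\{0,\dots,m-1\}$ and $k_T=1$, define the *features* by $X_i^0=x_i/\sqrt3\in\mathbb R^3$ and
$$Y_i^\ell=\frac1{k_\ell}\Big(\frac1{a_\ell^2}\sum_{u\in[a_\ell]^2}X^{\ell-1}_{a_\ell(i+t)+u}\Big)_{t\in[k_\ell]^2}\ \ (\ell\le T),\qquad X_i^\ell=\varphi(Y_i^\ell)\ \ (\ell<T).\tag{1}$$
The flattened feature is $Y^T=S^{-1/2}(Y_i^T)_i$. For $\ell\ge T$ we set $X^\ell=\varphi(Y^\ell)$ and $Y^{\ell+1}=X^\ell$. The infinite-width logit $f$ is the centered separable Gaussian process with covariance $\langle X^L(x),X^L(x')\rangle$. Its gradient at a point is taken in mean square.

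**Conventions.** Constants $c,C>0$ depend only on $k$ and may change from line to line. Let $\Lambda=L+\log d$. We write $\alpha\lesssim\beta$ for $\alpha\le\Lambda^C\beta$, and $\alpha\approx\beta$ if this holds in both directions. At polylogarithmic depth, the hidden factors are polylogarithmic.

## 3 Estimating the Worst-Case Damage

### 3.1 Core Idea: One ReLU Layer Behind a Large Average

This subsection is heuristic, and the proofs do not rely on it.

The last layer of a fully pooled network receives an average over the image. Tile the image with $m\le d$ textures taken from a large dictionary. If different textures have nearly orthogonal features, we get about $e^m$ averages at mutual distance $m^{-1/2}$.

Choosing the best of $e^m$ Gaussian variables gains $\sqrt m$ times their mutual distance. For the values of $f$, the gain is $\sqrt m\cdot m^{-1/2}=1$ at every scale. This is why pooling protects.

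Derivatives behave differently. Turning the input of a ReLU layer by an angle $\theta$ switches a fraction $\theta$ of its gates. Each switch adds or removes a term of random sign in the derivative, so the derivative moves by $\sqrt\theta$. The gain becomes $\sqrt m\cdot m^{-1/4}=m^{1/4}$, which reaches $d^{1/4}$ at the finest tiling. A finite step $\epsilon$ blurs angles below $\epsilon$. This restricts $m$ to $\epsilon^{-2}$ and the damage to $\epsilon\,m^{1/4}=\sqrt\epsilon$.

The difficulty is that a fully pooled network has at least about $\log d$ layers. A proof that loses a constant factor per layer therefore loses a power of $d$.

### 3.2 Formal Statements for Deep Networks

**Theorem 2 (Typical and Largest Gradients).** For every fixed $x\in\mathcal X$, we have $\mathbb E\|\partial_xf(x)\|_1\lesssim\sqrt{d/A}$. In contrast,
$$\mathbb E\,\mathrm{Lip}(\mathcal X)\approx\frac{\sqrt d}{A^{1/4}}.$$

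The first bound is the scaling of Simon-Gabriel et al., obtained here without assuming that gates and weights are independent. The second is the limit $\epsilon\to0$ of the next theorem.

**Theorem 3 (Square-Root Law).** For all $0<\epsilon\le\frac12$,
$$\mathbb E\,\Delta(\epsilon)\approx\sqrt{d/A}\;\min\big(A^{1/4}\epsilon,\ \sqrt\epsilon\big).$$

Restricting attention to a neighborhood of the data does not remove the large gradients.

**Theorem 4 (Large Gradients Near Any Image).** For every $x\in\mathcal X$ and $0<r\le1$,
$$\mathbb E\,\mathrm{Lip}\big(\mathbb B(x,r)\cap\mathcal X\big)\ \ge\ (r/\Lambda)^C\,e^{-CL^{2/3}}\,\frac{\sqrt d}{A^{1/4}}.$$

For the classifier $\operatorname{sign}f$, the radius certified by Hein & Andriushchenko (2017) is
$$R(x)=\sup_{r>0}\ \min\Big(r,\ \frac{|f(x)|}{\mathrm{Lip}(\mathbb B(x,r)\cap\mathcal X)}\Big).$$

**Corollary 5 (Looseness of Lipschitz Certificates).** Consider fully pooled networks with $L=O(\log d)$, and fix an image $x$ for each $d$. With probability tending to one, $\operatorname{sign}f$ is constant on $\mathbb B(x,(\log d)^{-C})\cap\mathcal X$, while $R(x)\le d^{-c}$.

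**Theorem 6 (Finite Width).** Let $\nu\ge(dL)^C$. With probability at least $1-1/d$ over the hidden weights, Theorems 2–4 hold for $f_\nu$, with expectations taken over the readout and with $1/d$ subtracted from the bound of Theorem 4. Corollary 5 also holds for $f_\nu$.

All proofs are in Appendix A.

**Remarks.**

- $\mathrm{Lip}(K)$ and $\Delta(\epsilon)/\epsilon$ are suprema of Gaussian variables of variance at most $1$. They therefore deviate from their means by $t$ with probability at most $2e^{-t^2/2}$.
- The offset in the pixel range keeps the features away from $0$, where the gates are undefined. Our upper bounds use this.
- The results concern exponents of $d$ at initialization. We have not optimized the powers of $\Lambda$, and the widths in Theorem 6 exceed practical ones.

## 4 Conclusion

Average pooling divides typical gradients by $A^{1/2}$, but the largest one only by $A^{1/4}$. A fully pooled network is, up to logarithms, $\frac12$-Hölder with a dimension-free constant, and no larger Hölder exponent has this property. Its robustness is real, but bounds on its gradients cannot certify it. We leave open how the exponent depends on the width in narrow networks, and whether the steep images can be found efficiently.

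## A Proofs

### A.1 Tools

Let $w(K)=\mathbb E\sup_{z\in K}W(z)$ be the Gaussian width. We use the following standard facts (see Vershynin, 2018).

- Width is subadditive under sums of sets.
- A $\lambda$-Lipschitz map multiplies width by at most $\lambda$ (Sudakov–Fernique).
- A union of $N$ subsets of the ball of radius $R$ has width at most $R\sqrt{2\log N}$ plus the largest of their widths (Gaussian concentration).
- $N$ points at mutual distance at least $\rho$ have width at least $c\rho\sqrt{\log N}$ (Sudakov).

Put $D(Y)V=\sqrt2\,\mathbf 1\{W(Y)>0\}W(V)$. This is a linear isometry in $V$, and $D(Y)Y=\varphi(Y)$. Moreover,
$$\varphi(Y')-\varphi(Y)=D[Y,Y'](Y'-Y),\qquad D[Y,Y']=\int_0^1D\big((1-t)Y+tY'\big)\,dt.$$

**Lemma 7.** Let $Y,Y'$ form an angle $\theta\le\pi/2$, with $|Y'|\ge\frac12$.

(a) $\|D(Y)-D(Y')\|\le2|Y-Y'|^{1/2}$.

(b) $\langle\varphi(Y),\varphi(Y')\rangle\ge\langle Y,Y'\rangle+|Y||Y'|\theta^3/16$, and $\angle(\varphi(Y),\varphi(Y'))\ge\theta(1-\theta)$.

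(c) If $e\perp Y'$, then $\langle\varphi(Y),D(Y')e\rangle=(1-\theta/\pi)\langle Y,e\rangle$.

(d) For all $V,V'$, $\ |D(Y)V-D(Y')V'|^2\ge\frac\theta\pi\big(\operatorname{dist}(V,\mathbb RY)^2-2\theta^2|V|^2\big)$.

*Proof.* Restricted to the plane of $Y$ and $Y'$, $W$ is a standard Gaussian vector. Its direction is uniform, and its squared length is independent of the direction and has mean $2$.

(a) The two gates differ with probability $\theta/\pi\le|Y-Y'|$. Given the direction, $W(V)^2$ has mean at most $2|V|^2$.

(b) The formula of Cho and Saul reads
$$\langle\varphi(Y),\varphi(Y')\rangle=\langle Y,Y'\rangle+|Y||Y'|(\sin\theta-\theta\cos\theta)/\pi.$$
The term in parentheses lies in $[\theta^3/5,\theta^3/3]$. This gives the first claim. It also shows that the new angle $\theta'$ satisfies $\theta'^2\ge\theta^2-\theta^4/12-2\theta^3/(3\pi)\ge\theta^2(1-\theta)$.

(c) Integrate by parts in $W(e)$, which is independent of $W(Y')$. Both gates are open with probability $(\pi-\theta)/(2\pi)$.

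(d) On the event $W(Y)>0\ge W(Y')$, which has probability $\theta/(2\pi)$, the difference equals $\sqrt2W(V)$. On this event the direction makes an angle $|\psi|\le\theta$ with a normal to $Y$. Let $\alpha_1,\alpha_2$ be the coordinates of $V$ along $Y$ and this normal, and let $\alpha_3$ be its distance to the plane. The conditional mean of $W(V)^2$ is
$$2(\alpha_1\sin\psi+\alpha_2\cos\psi)^2+\alpha_3^2\ \ge\ \alpha_2^2\cos^2\psi-2\alpha_1^2\sin^2\psi+\alpha_3^2\ \ge\ \alpha_2^2+\alpha_3^2-2\theta^2|V|^2.\qquad\square$$

By induction, every feature has norm at most $1$ and is $1$-Lipschitz in $x$ for the $\ell_\infty$-norm. Any two features of the same stage, for any images and positions, have inner product at least $\frac14$. Lemma 7 therefore applies on their convex hull. For two such features,
$$\angle(Y,Y')\le\pi|Y-tY'|\ \text{ for all }t,\qquad \angle(Y,Y')\ge|Y-tY'|\ \text{ for }t=|Y|/|Y'|\le2.\tag{2}$$

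Put $p=kL$. By (1), the level-$m$ positions on which $Y_i^\ell$ depends lie in $\beta i+[p\beta]^2$, where $\beta=b_\ell/b_m$ and $b_0=1$. For $m=0$ they form the *receptive field* of $(\ell,i)$.

### A.2 Upper Bounds in Theorems 2 and 3

We first bound covering numbers crudely, but with no dependence on $d$. We then use this bound to linearize each ReLU at the cost of a factor $1+1/L$. In this subsection, fields of features are extended periodically to $\mathbb Z^2$.

**Lemma 8.** For $\ell\le T$ and $\rho\le1$, the set $\{Y_i^\ell(x):x\in\mathcal X\}$ can be covered by $\exp((2L/\rho)^C)$ balls of radius $\rho$.

*Proof.* Let $I_m\subset\mathbb Z^2$ be the level-$m$ positions feeding $Y_i^\ell$, and let $\beta_m=b_\ell/b_m$. For a field $Z$ on $I_m$, put
$$\|Z\|_m^2=\beta_m^{-2}\sup_{|v|=1}\sum_{j\in I_m}\langle Z_j,v\rangle^2\ \le\ p^2\max_j|Z_j|^2.$$
If $Z'$ is the image of $Z$ under the linear map in (1), then Cauchy–Schwarz gives
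$$\langle Z'_j,v\rangle^2\le a_m^{-2}\sum_{t,u}\langle Z_{a_m(j+t)+u},v_t\rangle^2.$$
Summing over $j$ yields $\|Z'\|_m\le\|Z\|_{m-1}$.

Let $\kappa=\rho/(4pL)$ and $M=\lceil\kappa^{-4}\rceil$. Given $x$, we construct subspaces $F_m$ of dimension at most $M$ such that $\|P_{F_m}^\perp X^m\|_m\le2p\kappa m$, where $P^\perp_F$ projects onto $F^\perp$. Start with $F_0=\mathbb R^3$. Given $F_{m-1}$, let $E$ be the direct sum of $k_m^2$ copies of it. Then $\|P_E^\perp Y^m\|_m\le2p\kappa(m-1)$.

*Conditioning.* Let $Z_j$ be the conditional expectation of $X_j^m=\varphi(Y_j^m)$ given $W|_E$. Let $g_j=\sqrt2\,\mathbf 1\{W(Y_j^m)>0\}$, so that $\mathbb Eg_j^2=1$. For scalars $u_j$, the Gaussian Poincaré inequality gives
$$\Big|\sum_ju_j(X_j^m-Z_j)\Big|^2\le\mathbb E\Big|\sum_ju_jg_jP_E^\perp Y_j^m\Big|^2\le\beta_m^2\|P_E^\perp Y^m\|_m^2\sum_ju_j^2.$$
Hence $\|X^m-Z\|_m\le2p\kappa(m-1)$.

*Rounding.* $Z_j$ is a $1$-Lipschitz function, vanishing at $0$, of the point $(P_EY_j^m,|P_E^\perp Y_j^m|)$ in the unit ball of $E\oplus\mathbb R$. Round this point to a $\kappa$-net of the ball. We obtain vectors $\tilde Z_j$ with $|\tilde Z_j|\le1$ and $\|Z-\tilde Z\|_m\le p\kappa$. They come from a dictionary of size at most $(3/\kappa)^{k^2M+1}$ that depends only on $F_{m-1}$.

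*Selection.* We span $F_m$ by greedily chosen $\tilde Z_j$, in the spirit of Frieze et al. (2004). Let $R_j$ be the part of $\tilde Z_j$ orthogonal to the current span. Let $\Sigma=\beta_m^{-2}\sum_jR_jR_j^\top$, so that $\operatorname{tr}\Sigma\le p^2$. Since $\beta_m^{-2}\sum_j\langle\Sigma R_j,R_j\rangle=\operatorname{tr}\Sigma^2$, some $j$ satisfies
$$\langle\Sigma R_j,R_j\rangle/|R_j|^2\ge\operatorname{tr}\Sigma^2/\operatorname{tr}\Sigma.$$
While $\|R\|_m>p\kappa$, adding this $\tilde Z_j$ lowers the trace by at least $p^2\kappa^4$. So $\|R\|_m\le p\kappa$ after at most $M$ steps, which completes the construction.

The number of possible sequences $(F_m)$ has logarithm at most $CLM^2\log(3/\kappa)$. Each sequence places $Y_i^\ell$ within $\rho/2$ of a subspace of dimension at most $k^2M$. It remains to take a $\rho/2$-net of the unit ball of each such subspace. $\square$

**Step 1: A width that linear layers preserve.** For $\ell<T$, let $p_\ell=1+\sum_{\ell<m\le T}(k_m-1)\le p$ and $S_\ell=1$. For $\ell\ge T$ there is a single position, and we let $p_\ell=1$ and $S_\ell=S$. For a family $Z$ of level-$\ell$ fields, define
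$$\Gamma(Z)=\sup_U\,w\Big(\Big\{\sum_iU_i\otimes Z_i\Big\}\Big).$$
The inner set ranges over the family. The supremum is over deterministic Hilbert-valued $U$, supported on a $p_\ell\times p_\ell$ square, with $\sum_i|U_i|^2\le1$. Since $\sum_i|U_i|\le p$,
$$\max_iw(\{Z_i\})\le\Gamma(Z)\le p\max_iw(\{Z_i\}).\tag{3}$$

The linear map $Z\mapsto Z'$ in (1) does not increase $\Gamma$. Indeed, $\sum_iU_i\otimes Z'_i=\sum_jU'_j\otimes Z_j$, where
$$U'_{a_\ell h+u}=a_\ell^{-2}k_\ell^{-1}\sum_tU_{h-t}\otimes e_t$$
and the $e_t$ are orthonormal. We have $\sum_j|U'_j|^2\le a_\ell^{-2}$, and $U'$ is supported on $a_\ell^2$ disjoint squares of side $p_{\ell-1}$. By Cauchy–Schwarz, the $\ell_2$-norms of its restrictions to these squares sum to at most $1$. Subadditivity of $w$ proves the claim. Flattening multiplies $\Gamma$ by at most $\sqrt S$, again by subadditivity.

**Step 2: Frozen gates.** Fix nonzero vectors $y_i$, and let $V$ be a family with $|V_i|\le R$. We claim that
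$$\Gamma\big((D(y_i)V_i)_i\big)\le\Gamma(V)+p^2R.\tag{4}$$
Let $\Pi$ project onto the span of the at most $p^2$ vectors $y_i$ in the support of $U$. The parts $\Pi V_i$ contribute at most $\sum_i|U_i|\,pR\le p^2R$. The gates $g_i=\sqrt2\,\mathbf 1\{W(y_i)>0\}$ are unit vectors and are independent of $W\circ\Pi^\perp$. The remaining part therefore has the same inner products as $\sum_i(U_i\otimes g_i)\otimes\Pi^\perp V_i$, whose width is at most $\Gamma(V)$. This proves (4).

Now fix $x$, and let $V$ range over the derivatives of the features in the directions $\|\delta\|_\infty\le1$. At the input, $\Gamma\le\sqrt3p$. Steps 1 and 2 give $\mathbb E\|\partial_xf(x)\|_1\lesssim\sqrt S$, which is the first claim of Theorem 2.

**Step 3: The features of all images.** Let $N_\ell(\rho)$ be the covering number of the set of values of a level-$\ell$ input to $\varphi$, with centers in that set. Put $r_j=4^{-j}(10pL)^{-2}$, and let $\pi_j$ round to a minimal $r_j$-net. Lemma 8 gives $\log N_\ell(r_0)\lesssim S_\ell$. For $\ell\ge T$, this follows by taking a product of $S$ nets and using that $\varphi$ is $1$-Lipschitz.

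On a $p\times p$ square, $(\pi_0Y_i)_i$ takes at most $N_\ell(r_0)^{p^2}$ values. By (4) and the union rule, every family of pairs $(Y,V)$ with $|V_i|\le R$ satisfies
$$\Gamma\big((D(\pi_0Y_i)V_i)_i\big)\le\Gamma(V)+\Lambda^C\sqrt{S_\ell}\,R.\tag{5}$$
By Lemma 7(a), the remainder $\varphi(Y)-D(\pi_0Y)Y$ is $2\sqrt{r_0}$-Lipschitz on each cell of $\pi_0$. Use (5) with $V=Y$, and use (3) and the union rule for the remainder. This gives
$$\Gamma(X^\ell)\le(1+1/L)\,\Gamma(Y^\ell)+\Lambda^C\sqrt{S_\ell}.$$
With Step 1, it follows that $\Gamma(Y^\ell),\Gamma(X^\ell)\lesssim\sqrt{S_\ell}$. Consequently, for $\rho\le1$,
$$\log N_\ell(\rho)\lesssim S_\ell\min\big(\rho^{-2},\,A\log(2/\rho)\big).\tag{6}$$
The first bound is Sudakov's inequality. The second holds because a feature is a $1$-Lipschitz function of at most $3p^2AS_\ell$ input coordinates.

**Step 4: Increments.** For $\epsilon>r_0$, we have $\mathbb E\Delta(\epsilon)\le2\Gamma(X^L)\lesssim\epsilon\sqrt S$, which suffices.

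Let $\epsilon\le r_0$, and consider all pairs of images with $\|x-x'\|_\infty\le\epsilon$. At one position of level $\ell$, write $Y,Y'$ for their features and $V=Y'-Y$. Put $D_0=D(\pi_0Y)$ and $D_j=D[\pi_jY,\pi_jY']$ for $j\ge1$. Then
$$\varphi(Y')-\varphi(Y)=D_0V+\sum_{j<J}(D_{j+1}-D_j)V+(D[Y,Y']-D_J)V.$$
The first term is handled by (5).

Lemma 7(a) gives $\|D_j-D[Y,Y']\|\le3\sqrt{r_j}$. So $D_{j+1}-D_j$ has norm at most $5\sqrt{r_j}$, and it takes at most $N_\ell(r_{j+1})^4$ values. The $j$-th summand thus has width at most
$$5\sqrt{r_j}\,\Big(\Gamma(V)+\epsilon\sqrt{8\log N_\ell(r_{j+1})}\Big).$$
The $\Gamma(V)$ terms sum to at most $\Gamma(V)/(pL)$. We bound the other terms in two ways.

First take $J=\infty$, so that the last term of the decomposition vanishes. Using (6) and splitting the sum at $r_j=A^{-1/2}$, the total is $\lesssim\sqrt{S_\ell}\,A^{1/4}\epsilon$.

Next take the first $J$ with $r_J\le\epsilon$. By (6), the sum is $\lesssim\sqrt{S_\ell\epsilon}$. The last term equals $G(Y')-G(Y)$, where $G=\varphi-D_J$. For each of the at most $N_\ell(r_J)^2$ values of $(\pi_JY,\pi_JY')$, all points involved lie within $3\epsilon$ of $\pi_JY$, and $G$ is $5\sqrt\epsilon$-Lipschitz on their convex hull. So this term has width at most
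$$10\sqrt\epsilon\,\Gamma(Y^\ell)+5\epsilon^{3/2}\sqrt{4\log N_\ell(r_J)}\lesssim\sqrt{S_\ell\epsilon}.$$

By (3), a ReLU therefore multiplies the $\Gamma$ of the increments by at most $1+1/L$, and adds at most $\Lambda^C\sqrt{S_\ell}\min(A^{1/4}\epsilon,\sqrt\epsilon)$. At the input this $\Gamma$ is at most $\sqrt3p\epsilon$, and at the output it equals $\mathbb E\Delta(\epsilon)$. Together with Step 1, this proves the upper bound of Theorem 3. $\square$

### A.3 Lower Bound in Theorem 3 and Proof of Theorem 4

We construct many images whose last features form large angles, and then apply Lemma 7(d). Let $\bar Y^\ell,\bar X^\ell$ be the features of the gray image $\bar x\equiv\frac34$. They do not depend on the position.

**Lemma 9 (Reading a low layer from a high one).** Fix $1\le m<\ell\le T$ and a position $i$, and let $\beta=b_\ell/b_m$. There are a linear isometry $J$, independent of $x$, and weights $\lambda_j(x)\in[0,\beta^{-2}]$ on the positions feeding $Y_i^\ell$, such that
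$$\langle Y_i^\ell(x),Je\rangle=\sum_j\lambda_j(x)\langle X_j^m(x),e\rangle\qquad\text{for all }e\perp\bar X^m.$$
The total weight lies in $[e^{-4L^{2/3}},1]$, and it equals $1$ at $\bar x$. If $\|x'-x\|_\infty\le1/(20L)$, then $\lambda_j(x')\ge\lambda_j(x)/2$.

*Proof.* Walk backwards from $j_\ell=i$ by $j_{h-1}=a_h(j_h+t_h)+u_h$, with all $t_h\in[k_h]^2$ and $u_h\in[a_h]^2$ independent and uniform. Let $\theta_h=\angle(Y^h_{j_h}(x),\bar Y^h)$ and
$$\lambda_j(x)=\mathbb E\Big[\mathbf 1\{j_m=j\}\prod_{m<h<\ell}(1-\theta_h/\pi)\Big].$$
Let $J$ alternate the isometries $e\mapsto(e/k_h)_t$ and $D(\bar Y^h)$. They map each gray feature to the next, so they preserve orthogonality to the gray features. The identity then follows from (1) and Lemma 7(c).

Since $j_m$ is uniform modulo $\beta$, we have $\lambda_j\le\beta^{-2}$. Each factor in the product is at least $\frac12$ and, by (2), moves by at most $\|x'-x\|_\infty$. This gives the last claim.

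For the total weight, consider the expected inner product between the feature on the walk and the gray feature. It lies in $[0,1]$, and linear layers preserve it. By Lemma 7(b), the ReLU of layer $h$ raises it by at least $\mathbb E\theta_h^3/64$. So $\mathbb E\sum_h\theta_h^3\le64$, and Hölder's inequality gives $\mathbb E\sum_h\theta_h\le4L^{2/3}$. Conclude with $1-\theta/\pi\ge e^{-\theta}$ and Jensen's inequality. $\square$

**Lemma 10 (Detectors).** Let $s,\xi\in(0,\frac12)$, and let $q$ be the least even integer above $2s^{-2}\log(1/\xi)$. To every level-$m$ feature $u$ with $\angle(u,\bar Y^m)\ge s$, one can attach a vector $e(u)\perp\bar X^m$ with the following properties. For every level-$m$ feature $Y$, the response $\langle\varphi(Y),e(u)\rangle$ is

- at least $-\xi$ in all cases,
- at least $\frac12-\xi$ if $Y=u$,
- at most $\xi$ if $\angle(Y,u)\ge s$.

Moreover, $M\le1/\xi$ such features at mutual angles at least $s$ satisfy $|\sum_ue(u)|\le Cq^2\sqrt M$.

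*Proof.* Let $H_q$ be the normalized Hermite polynomial. The corresponding coefficient $c_q$ of $\sqrt2\max(\cdot,0)$ satisfies $c_q^2=((q-3)!!)^2/(\pi q!)\ge cq^{-4}$. Put $e_0(u)=H_q(W(u/|u|))/c_q$. Then
$$\langle\varphi(Y),e_0(u)\rangle=|Y|\cos^q\angle(Y,u),\qquad\langle e_0(u),e_0(u')\rangle=c_q^{-2}\cos^q\angle(u,u'),$$
and $\cos^qs\le\xi$. Let $e(u)$ be the projection of $e_0(u)$ orthogonally to $\bar X^m$. The projection lowers each response by an amount in $[0,\xi]$ and does not increase norms. $\square$

In the next three lemmas, fix $r\le1/(20L)$ and an image $x$ with $\mathbb B(x,r)\subset\mathcal X$. Let $\eta=1$ if $x=\bar x$, and $\eta=e^{-4L^{2/3}}$ otherwise. The letter $Q$ denotes any quantity of the form $(\Lambda/(r\eta))^C$.

An *$(N,s)$-alphabet at $(\ell,i)$* is a set of $N\ge2$ images in $\mathbb B(x,r)$, called letters. They agree with $x$ outside the receptive field of $(\ell,i)$, and their features $Y_i^\ell$ have mutual angles at least $s$.

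At level $1$, there is an $(N,cr/N)$-alphabet for every $N$ and $i$. Indeed, adding $\tau$ times a unit color vector to the whole receptive field adds $\tau v$ to $Y_i^1$, where $|v|=1/\sqrt3$. Choose the color so that $v\perp Y_i^1(x)$, and take $\tau=r/N,2r/N,\dots,r$.

**Lemma 11 (Amplification).** Let $1\le m<\ell\le T$ and $\beta=b_\ell/b_m$. Suppose that every level-$m$ position has an $(N,s)$-alphabet with $N\ge7(p\beta)^4$. Then every level-$\ell$ position has an $(N',s')$-alphabet with
$$\log N'\ge c\eta\beta^2/p^2,\qquad s'\ge(\eta s/\Lambda)^C/\beta.$$

*Proof.* Let $I$ be the set of level-$m$ positions feeding $Y_i^\ell$, so that $|I|\le(p\beta)^2$. Put $\lambda_*=\eta/(2p^2\beta^2)$. By Lemma 9, at least $\eta\beta^2/2$ positions satisfy $\lambda_j(x)\ge\lambda_*$. Among them, greedily choose $M\ge\max(1,\eta\beta^2/(32p^2))$ *sites* at mutual $\ell_\infty$-distance at least $2p$. Each level-$m$ receptive field then meets that of at most one site.

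At each site $a$, draw two letters $(a,0)$ and $(a,1)$, independently and uniformly. Let $u_{a,0},u_{a,1}$ be their features at that site. A word $\omega\in\{0,1\}^M$ defines an image $x_\omega$, obtained by pasting letter $(a,\omega_a)$ into the receptive field of each site $a$.

For each $j\in I$, the feature $Y_j^m(x_\omega)$ takes at most two values as $\omega$ varies, and each value depends on at most one drawn letter. List all these values together with $\bar Y^m$. Any fixed vector is at angle less than $s/2$ from at most one letter of an alphabet. Since $2M(2|I|+1)<N$, a union bound shows that some draw has the following property: each $u_{a,b}$ is at angle at least $s/2$ from every listed vector that does not depend on letter $(a,b)$. Fix such a draw.

By the Gilbert–Varshamov bound, there are at least $\max(2,e^{M/8})$ words at mutual Hamming distance at least $M/4$. Let two of them, $\omega$ and $\omega'$, differ on the set $K$. Apply Lemma 10 with angle $s/2$ and $\xi=\lambda_*/24$, and put $e=\sum_{a\in K}e(u_{a,\omega_a})$. None of these letters occurs in $x_{\omega'}$, so Lemma 9 gives
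$$\langle Y_i^\ell(x_\omega),Je\rangle\ge|K|(\lambda_*/4-\xi),\qquad\langle Y_i^\ell(x_{\omega'}),Je\rangle\le|K|\xi.$$
By (2), the angle between the two features is at least
$$\frac{|K|\lambda_*}{8|e|}\ge\frac{c\sqrt M\lambda_*}{q^2}\ge\frac{c\,\eta^{3/2}}{p^3q^2\beta}.$$
Finally, $q\le C\Lambda/s^2$. $\square$

**Lemma 12.** Every position of every level $\ell\le T$ has an $(N,s)$-alphabet with $\log N\ge b_\ell^2/Q$ and $s\ge1/(Qb_\ell)$.

*Proof.* The case $\ell=1$ is clear. Applying Lemma 11 from level $1$ gives alphabets at level $\ell$ with $\log N\ge c\eta b_\ell^2/p^2$ and $s\ge(r\eta/(\Lambda b_\ell))^C$.

Let $m\ge2$ be the first level at which this lower bound on $N$ reaches $7(pn)^4$, or $m=T$ if there is none. Since the pooling sizes are bounded, $b_m\le Q$. This settles all levels $\ell\le m$, with $s\ge1/Q$. For $\ell>m$, apply Lemma 11 once more, from level $m$. $\square$

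**Lemma 13.** Suppose that every level-$T$ position has an $(N,s)$-alphabet. Then $\mathbb B(x,r)$ contains at least $\max(2,N^{cS/p^2})$ images whose features $Y^L$ have mutual angles at least $s/(26p)$.

*Proof.* Choose $S'\ge\max(1,S/(4p^2))$ positions with disjoint receptive fields. Paste in the words of a Gilbert–Varshamov code of relative distance $\frac14$ and size at least $\max(2,N^{cS'})$. For two codewords and every $t$, (2) gives
$$|Y^T-tY'^T|^2\ge\frac{S'}{4S}\Big(\frac s\pi\Big)^2.$$
So the angles after flattening are at least $s/(4\pi p)$. All angles are at most $2\pi r$. By Lemma 7(b), the remaining layers therefore shrink them by a factor of at most $2$. $\square$

**Lemma 14 (From angles to slopes).** Let $\|\delta\|_\infty\le1$, and let $V_0$ be the derivative of $Y^L$ at $x$ along $\delta$. Assume that
$$\operatorname{dist}(V_0,\mathbb RY^L(x))\ge v,\qquad r\le cv^2/L^2,\qquad\mathbb B(x,2r)\subset\mathcal X.$$
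Suppose that $N$ images $y\in\mathbb B(x,r)$ have features $Y^L$ at mutual angles at least $\rho$. Then for $\epsilon\le cv^2\rho$,
$$\mathbb E\max_y\big(f(y+\epsilon\delta)-f(y)\big)\ge c\,\epsilon v\sqrt{\rho\log N}.$$

*Proof.* All angles are at most $2\pi r$, so $\epsilon\le r$. Put $Y=Y^L(y)$ and $V=(Y^L(y+\epsilon\delta)-Y)/\epsilon$. At each ReLU, the operator $D[\cdot,\cdot]$ that propagates this increment is within $3\sqrt r$ of the derivative at $x$. Hence $|V-V_0|\le3L\sqrt r$, and
$$\operatorname{dist}(V,\mathbb RY)\ge v-3L\sqrt r-\pi r\ge v/2.$$
By Lemma 7(d), the $N$ vectors $D(Y)V$ are at mutual distance at least $v\sqrt\rho/5$. By Lemma 7(a), each is within $2\sqrt\epsilon$ of $(X^L(y+\epsilon\delta)-X^L(y))/\epsilon$. These quotients are thus at mutual distance at least $v\sqrt\rho/10$, and Sudakov's inequality concludes. $\square$

*Proof of the lower bound in Theorem 3.* Take $x=\bar x$ and $r=c/L^2$, and let $\delta=(1,-1,0)$ at every pixel. At $\bar x$, the derivative acts isometrically on constant fields and maps each gray feature to the next. So $V_0\perp\bar Y^L$, and we may take $v=\sqrt{2/3}$.

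Fix $\ell\le T$. Lemma 12 involves only the first $\ell$ layers, so it also applies to images of side $b_\ell$. Extend the resulting letters periodically to side $n$. Their features are constant in space from level $\ell$ on, so the later linear maps act on them isometrically. By Lemma 7(b), the later ReLUs shrink their angles by a factor of at most $2$.

Cropping these images to a receptive field, with gray outside, gives alphabets at level $T$ with $\log N\gtrsim b_\ell^2$ and $s\gtrsim1/b_\ell$. Lemmas 13 and 14 now give a constant $C_1$ such that
$$\mathbb E\Delta(\epsilon)\gtrsim\epsilon\sqrt{Sb_\ell}\qquad\text{whenever }\epsilon\le1/(\Lambda^{C_1}b_\ell).$$
The largest admissible $\ell$ satisfies $b_\ell\gtrsim\min(\sqrt A,1/\epsilon)$, which is the claim. If no $\ell$ is admissible, then $\epsilon\gtrsim1$, and the claim follows from the case $\ell=1$ because $\Delta$ is monotone. $\square$

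*Proof of Theorem 4.* We may assume that $r\le1/(20L)$. We use $\eta=e^{-4L^{2/3}}$ throughout.

**Step 1: A direction that turns the last feature.** Choose $x'$ within $r/2$ of $x$, with coordinates in $\frac r8\mathbb Z$ and with $\mathbb B(x',r/4)\subset\mathcal X$. We claim that, around $x'$ and with radius $r/8$, every level-$T$ position $i$ has a $(2,1/Q)$-alphabet. For $T=1$ we know this already, so let $T\ge2$.

The features $Y_j^1(x')$ take at most $K=(8/r)^{3k^4}$ values. One value $y$ therefore carries weight at least $\eta/K$ in Lemma 9, applied with $m=1$ and $\ell=T$. As for the level-$1$ alphabets, color shifts produce more than $K+1$ variants of $y$ at mutual angles at least $s=cr/K$. One of them, $u$, is at angle at least $s/2$ from $\bar Y^1$ and from all the $Y_j^1(x')$.

Apply this color shift to the whole receptive field of $(T,i)$, and call the result $x''$. With $\xi=\eta/(24K)$, Lemmas 9 and 10 give
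$$\langle Y_i^T(x''),Je(u)\rangle\ge\eta/(4K)-\xi,\qquad\langle Y_i^T(x'),Je(u)\rangle\le\xi.$$
Since $|e(u)|\le Q$, (2) proves the claim.

By Lemma 13, two images of $\mathbb B(x',r/8)$ have features $Y^L$ at angle at least $1/Q$. Let $\delta$ be their difference. Along the segment between them, $Y^L/|Y^L|$ moves at speed at most $2\operatorname{dist}(V_0,\mathbb RY^L)$. So at some point $x_1$ of the segment, this distance is at least $v=1/Q$.

**Step 2: Conclusion.** We have $\mathbb B(x_1,r/8)\subset\mathbb B(x,r)\cap\mathcal X$. Apply Lemmas 12 and 13 around $x_1$, with $\ell=T$ and radius $\min(r/16,cv^2/L^2)$. They give $N$ images with $\log N\ge SA/Q$ and mutual angles $\rho\ge1/(Q\sqrt A)$. By Lemma 14, the expected Lipschitz constant is at least $\sqrt S\,A^{1/4}/Q$. $\square$

### A.4 Proofs of Theorem 2 and Corollary 5

The first claim of Theorem 2 was proved in A.2. Since $\mathcal X$ is convex, $2^j\Delta(2^{-j})$ increases to $\mathrm{Lip}(\mathcal X)$. Theorem 3 and monotone convergence give the second claim. $\square$

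For the corollary, $f(x)$ is Gaussian with variance in $[\frac14,1]$. So $1/\Lambda\le|f(x)|\le\Lambda$ with probability tending to one. For $\epsilon=(\log d)^{-C}$ with $C$ large, Theorem 3 and Markov's inequality give $\Delta(\epsilon)<1/\Lambda$ with probability tending to one. This proves that the sign is constant.

Now take $r_*=d^{-c}$ with $c$ small. By Theorem 4 and Gaussian concentration, $\mathrm{Lip}(\mathbb B(x,r_*)\cap\mathcal X)\ge d^{1/5}$ with probability tending to one. Then $R(x)\le\max(r_*,\Lambda d^{-1/5})$. $\square$

### A.5 Proof of Theorem 6

The finite network follows the same recursion, with $D$ and $\varphi$ replaced by
$$\hat D(Y)V=\sqrt{2/\nu}\,\big(\mathbf 1\{\langle g_h,Y\rangle>0\}\langle g_h,V\rangle\big)_{h\le\nu},\qquad\hat\varphi(Y)=\hat D(Y)Y,$$
where the $g_h$ are independent standard Gaussian vectors. Let $z(x,\delta)$ be the derivative of $X^L$ at $x$ along $\delta$, for $\|\delta\|_\infty\le1$. Let $\hat z(x,\delta)$ be its counterpart computed with $\hat D$. In both networks, difference quotients are averages of these vectors along segments.

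**Step 1: One layer.** Given the earlier gates, the pre-activations of a layer are linear in $x$. By Sauer's lemma, the network thus has at most $\nu^{3dL}$ gate patterns.

Condition on the layers before $\ell$. For two patterns of these layers and two positions, all features and derivatives entering layer $\ell$ lie in a fixed subspace $E$ of dimension at most $2d$. For $V,V'$ in an orthonormal basis of $E$, truncate $\langle g_h,V\rangle\langle g_h,V'\rangle$ at $\pm\nu^{1/4}$. This changes no term, except with probability $Ce^{-c\nu^{1/4}}$, and changes the means by at most as much.

As $Y,Y'$ range over $E$, the gates of $2\nu$ given neurons take at most $\nu^{Cd}$ joint values. Symmetrization and Hoeffding's inequality therefore bound the deviation of $\langle\hat D(Y)V,\hat D(Y')V'\rangle$ from its mean by $2\nu^{-1/8}$, uniformly in $Y,Y'$, except with probability $\nu^{Cd}e^{-c\nu^{1/4}}$.

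Take a union bound over layers, patterns, positions and basis vectors. With probability at least $1-1/d$, all vectors that occur satisfy
$$\big|\langle\hat D(Y)V,\hat D(Y')V'\rangle-\langle D(Y)V,D(Y')V'\rangle\big|\le\zeta|V||V'|,\qquad\zeta=4d\nu^{-1/8}.\tag{7}$$

**Step 2: All layers.** Fix $(x,\delta)$ and $(x',\delta')$. At each level they produce at most $4d$ features and derivatives. We show inductively that some linear isometry $O$ brings the finite-width features within $\alpha_\ell$ of their limits, and the derivatives within $\alpha'_\ell$ of theirs, where $\alpha_0=\alpha_0'=0$. Linear layers preserve this property.

At a ReLU, by (7), the Gram matrices of the vectors $\hat D(\hat Y)\hat V$ and $D(O\hat Y)O\hat V$ differ by at most $16d\zeta$ in operator norm, as long as $\alpha_\ell,\alpha'_\ell\le\frac14$. Positive semidefinite matrices satisfy $\|G^{1/2}-G'^{1/2}\|\le\|G-G'\|^{1/2}$. So the two families agree within $4\sqrt{d\zeta}$ after an isometry. With Lemma 7(a), we may take
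$$\alpha_{\ell+1}=\alpha_\ell+4\sqrt{d\zeta},\qquad\alpha'_{\ell+1}=\alpha'_\ell+2\sqrt{\alpha_\ell}+4\sqrt{d\zeta}.$$
Hence all inner products of the $\hat z$ agree with those of the $z$ within $\gamma=(dL)^C\nu^{-1/32}$. By averaging, the same holds for difference quotients.

**Step 3: Suprema.** We use the following bound of Chatterjee (2005). If the squared increments of two centered Gaussian vectors of length $N$ agree within $\gamma'$ in expectation, then their expected maxima agree within $\sqrt{\gamma'\log N}$. Each of our bounds reduces to a maximum with $\log N\le CdL\log\nu$.

- The gradient norm at a fixed image is a maximum over $\delta\in\{\pm1\}^d$.
- The Lipschitz constant of $f_\nu$ is at most the maximum over these $\delta$ and over one image per gate pattern. The corresponding maximum for $f$ is at most its Lipschitz constant. This also bounds $\Delta(\epsilon)$ for $\epsilon\le A^{-1/2}$.
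- For larger $\epsilon$, round both images to a grid of mesh $1/d$. This at most doubles $\epsilon$ and costs $2\,\mathrm{Lip}(\mathcal X)/d$, which the claimed bound absorbs.
- The lower bounds use the finite families of Lemma 14, and never need more than $e^d$ of their images.

The comparison error is at most $C\sqrt{\gamma dL\log\nu}$. It falls below any fixed power of $1/(dL)$ once $\nu\ge(dL)^C$ with $C$ large enough. This transfers Theorems 2–4. The proof of Corollary 5 then applies conditionally on the hidden weights, since Step 2 also controls the variances that it uses. $\square$
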